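# Tuning the full-Newton step algorithm based on $\psi(t)=t^{7/4}$ is NP-hard to within a factor of order $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-Newton step algorithm for linear optimization obtained from the Darvay–Takács transformation with $\psi(t)=t^q$, $3/2\le q\le2$, and a constant barrier update $\theta\in(0,1)$. Arithmetic is exact, and the iterates need only stay positive and in the domain of the direction. The default choice $q=7/4$, $\theta=1/(10\sqrt n)$ of Zaoui, Benterki, Kraria and Raouache takes at most $O(\sqrt n)$ times as many iterations as the best choice for the given problem. We prove that, unless P = NP, no polynomial-time rule for choosing $q$ and $\theta$ from the data improves this ratio by more than a constant factor. Indeed, for any fixed $\delta\in(0,1)$ and accuracy $\epsilon=2^{-\lceil n^\delta\rceil}$, it is NP-hard to distinguish problems on which some choice takes $O(\log(n/\epsilon))$ iterations from problems on which every choice fails or takes $\Omega(\sqrt n\log(n/\epsilon))$. The fast runs in our examples have $\theta$ very close to 1.

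**Mathematics Subject Classification.** 90C05, 90C51, 68Q17.

**Keywords.** Linear programming, interior-point methods, full-Newton step, barrier update, hardness of approximation.

## 1. Introduction

We work with the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{LP}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{LD}$$

where the data are rational and $A$ has full row rank and $n$ columns.

Darvay [2] obtained new search directions for interior-point methods (IPMs) by transforming the centering equation before linearizing it. Darvay and Takács [3] used the transformation $\psi(xs/\mu)=\psi(\sqrt{xs/\mu})$ with $\psi(t)=t^2$ and the update $\theta=1/(12\sqrt n)$. Zaoui, Benterki, Kraria and Raouache [13] changed the exponent to $7/4$ and the update to $1/(10\sqrt n)$. Their experiments use the much larger values $\theta=0.2,0.5,0.7,0.9$, which their analysis does not cover. This suggests improving the algorithm by computing the exponent and the update from the data of each problem.

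Lower bounds for various classes of IPMs were proved by Todd and Ye [12], Deza, Nematollahi and Terlaky [5], and Allamigeon et al. [1]. Mut and Terlaky [8] showed that the exponent $1/2$ in the classical iteration bound is tight for a predictor-corrector method. These works exhibit problems on which a method is slow. They do not exclude a rule that finds fast parameters whenever such parameters exist. Prasad and Sharma [11] study parameter tuning for a first-order method from a statistical point of view. For the simplex method, it is NP-hard to find a shortest monotone path [4], and the iterates can encode the solution of NP-hard problems [6]. We know of no published NP-hardness result for tuning the parameters of an IPM.

We prove such a result, with a ratio of optimal order. We consider exponents $q\in[3/2,2]$, constant updates $\theta\in(0,1)$ and accuracies $\epsilon\le2^{-n^\delta}$. As in the main loop of [13], no proximity test is imposed on the iterates. From a Boolean formula we construct a linear program with two properties (Theorem 4.6).

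- If the formula is satisfiable, the algorithm with $\psi(t)=t^{7/4}$ and a suitable $\theta$ stops within $\log_2(n/\epsilon)+4$ iterations.
- Otherwise every successful run has $\theta=O(1/\sqrt n)$ and takes $\Omega(\sqrt n\log(n/\epsilon))$ iterations.

The proof uses the pole of the direction of [13], where the denominator $14v^{7/4}-7$ vanishes, with $v=\sqrt{xs/\mu}$. Near the pole, one step magnifies the low-order digits of $\theta$. The following steps read these digits as a truth assignment and evaluate the formula. The encoding of satisfiability in one variable goes back to Plaisted [10], and its version with Chebyshev polynomials to Perrucci and Sabia [9]. Geometrically decreasing weights are used to simulate circuits inside optimization problems in, for example, [7].

Section 2 recalls the algorithm. Section 3 builds the components of our problems, and Section 4 analyzes the algorithm on them. Section 5 gives the consequences for the choice of parameters, and Section 6 concludes.

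## 2. The search direction and the algorithm

Products and functions of vectors are taken coordinatewise, and $e$ is the all-one vector. We call a problem *centered* if $Ae=b$ and $c=e$. Then $(x,y,s)=(e,0,e)$ lies on the central path, with $\mu=1$. Throughout, $3/2\le q\le2$.

For $\psi(t)=t^q$, Newton's method applied to the transformed centering equation gives

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-xs\,g(xs/\mu),\tag{1}$$

where

$$g(r)=\frac1q\left(1-\frac1{2r^{q/2}-1}\right),\qquad r>2^{-2/q}.$$

The cases $q=2$ and $q=7/4$ are the directions of [3] and [13].

> **Algorithm with parameters $q,\theta$**
>
> $x=s=e$; $y=0$; $\mu=1$;
>
> **while** $x^Ts\ge\epsilon$ **do**: replace $\mu$ by $(1-\theta)\mu$, solve (1), and add $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

Put $\mu_k=(1-\theta)^k$ and $r^k=x^ks^k/\mu_{k+1}$. *Step $k$* leads from iterate $k$ to iterate $k+1$, and it is defined if $r^k>2^{-2/q}e$. The iteration *breaks down at iterate $k+1$* if step $k$ is undefined or makes a coordinate of $x$ or $s$ nonpositive. A run is *successful* if it stops without a breakdown. In the lemmas we ignore the stopping test.

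**Lemma 2.1.** *Let $F(r)=r(1-g(r))$. The following hold uniformly in $q$.*

1. *The function $g$ is increasing, $g(1)=0$ and $g<1/q$. For $r\ge1$, we have $1/q-g(r)\le r^{-1/2}$.*
2. *We have $F(r)\ge\max\{1,r/3\}$, and $F(r)=1+O((r-1)^2)$ near $1$. There is $C_F\ge1$ with $F(r)\le0.6r+C_F$ for $r\ge0.52$.*
3. *Before a breakdown,*
$$(x^k)^Ts^k\ge n\max\{\mu_k,3^{-k}\}.\tag{2}$$

*Proof.* Part 1 and $F(r)\ge r/3$ follow from the formula for $g$. The function $F$ is the Newton map of the convex function $r^q-r^{q/2}$, which has positive derivative on the domain of $g$ and vanishes at $1$. This gives $F\ge1$ and the local estimate. The difference $F(r)-(1-1/q)r$ is bounded on $[0.52,1]$ and is at most $r^{1/4}$ for $r\ge1$. This gives $C_F$.

Finally, $\Delta x^T\Delta s=0$ implies $(x^{k+1})^Ts^{k+1}=\mu_{k+1}\sum_iF(r_i^k)$, and (2) follows from part 2. □

## 3. Construction of the problems

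### 3.1. Blocks

A *block* consists of positive integers $m_i$ and a rational matrix $M$ with $m_iM_{ij}=-m_jM_{ji}$. Its iteration starts at $x=s=e$, keeps $s=e+M(x-e)$, and is given by

$$\Delta s=M\Delta x,\qquad x_i^{k+1}=x_i^k\left(1-g(r_i^k)-\frac{\Delta s_i}{s_i^k}\right).\tag{3}$$

The matrix $\operatorname{diag}(s)+\operatorname{diag}(x)M$ of this linear system is nonsingular for $x,s>0$. Indeed, a vector $z$ in its kernel satisfies $0=\sum m_iz_i(Mz)_i=-\sum m_is_iz_i^2/x_i$.

**Lemma 3.1.** *A block defines a centered problem with $n=2\sum m_i$ variables whose primal iterates are $(\hat x^k,\hat s^k)$ and whose dual slacks are $(\hat s^k,\hat x^k)$. Here the hat means that coordinate $i$ is repeated $m_i$ times.*

*Proof.* Let $\hat M$ have the entry $M_{ij}/m_j$ between each copy of $i$ and each copy of $j$. It is skew-symmetric. Take $A=(-\hat M\ \ I)$, $b=Ae$ and $c=e$. The stated vectors are feasible, with $y=e-\hat x^k$. Their increments satisfy (1), whose solution is unique. □

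A direct sum of blocks is a block, and its summands evolve independently. All our summands have indices $0,1,2,\dots$ and the form

$$s_i=1+\kappa_i(1-x_1)+\frac{f_i}{m_i}\quad(i\ne1),\qquad s_1=1-\sum_{i\ne1}\frac{m_i\kappa_i}{m_1}(1-x_i)+\frac{f_1}{m_1},\tag{4}$$

where $f=C(x-e)$ for a skew-symmetric matrix $C$. With $d_1=-\frac74$ and $d_i=-1-\frac74\kappa_i$ for $i\ne1$, we require

$$Cd=0,\qquad \sum_{i\ne1}m_i\kappa_i(7\kappa_i+4)=-3m_1.\tag{5}$$

These conditions give $d+Md=-e$. Hence $x^1=e+\gamma d$, where $\gamma=g(1/(1-\theta))$. We write

$$\xi=x_1^1=1-\tfrac74\gamma,\qquad \sigma=s_1^1=1+\tfrac34\gamma .$$

These two numbers are the same in all summands. An index with $\kappa_i=\frac37-\omega$ has

$$x_i^1=\xi+(1-\xi)\omega,\qquad s_i^1=\sigma-(1-\xi)\omega.\tag{6}$$

### 3.2. Guards

Guards will exclude unwanted parameters. For an integer $N\ge10$ and a rational $\Lambda>0$, the *guard* $G(N,\Lambda)$ has multiplicities $(24N+12,N,N,1)$ and equations

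$$\begin{aligned}
s_0&=1-\tfrac1{14}(1-x_1),\\
s_1&=1+\tfrac67\left(2+\tfrac1N\right)(1-x_0)-\tfrac37(1-x_2)-\tfrac3{7N}(1-x_3)+\tfrac\Lambda N(x_2-x_3),\\
s_2&=1+\tfrac37(1-x_1)+\tfrac\Lambda N(x_3-x_1),\\
s_3&=1+\tfrac37(1-x_1)+\Lambda(x_1-x_2).
\end{aligned}\tag{7}$$

It satisfies (4) and (5) with $\kappa_0=-\frac1{14}$ and $\kappa_2=\kappa_3=\frac37$.

### 3.3. From a formula to a network

Let $\Phi$ be a 3-CNF formula with $\ell\ge2$ variables. By adding unused variables, we may assume that it has at most $\ell$ clauses. We write "poly" for fixed polynomials in $\ell$.

Let $R$ be the least power of two with $R\ge10^4\ell$, and let $T_R(\cos\varphi)=\cos R\varphi$ be the Chebyshev polynomial. Put $\chi_0=u/2$ and $\chi_j=T_R(\chi_{j-1})$. Give variable $j$ the value $\chi_j$ and its negation the value $-\chi_j$, and define

$$P(u)=\sum_{\text{clauses}}\ \prod_{\text{literals of the clause}}(1-\text{value of the literal}).$$

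**Lemma 3.2.** *We have $P\ge0$ on $[-2,2]$. If $\Phi$ is unsatisfiable, then $P\ge1$ there. If $\Phi$ is satisfiable, then $P(u)\le10^{-6}$ for some $u\in[\frac1{1000},\frac1{400}]$.*

*Proof.* On $[-2,2]$ all $\chi_j$ lie in $[-1,1]$, so all factors lie in $[0,2]$. Declare variable $j$ true when $\chi_j>0$. A violated clause then contributes at least $1$.

Given a satisfying assignment, put $b_j=0$ for true variables and $b_j=1$ for false ones, and let $\varphi=\pi\sum_jb_jR^{1-j}$. On the stated interval, $R\arccos(u/2)$ varies by at least $3R/4000>2\pi$. So we can choose $u$ with $\chi_1=\cos\varphi$. Modulo $2\pi$, the angle $R^{j-1}\varphi$ is within $2\pi/R$ of $\pi b_j$. Every true literal therefore has value at least $1-20/R^2$, and $P(u)\le80\ell/R^2\le10^{-6}$. □

We next evaluate $P$ by an idealized form of (3). Put $\rho=3/7$. A *signal* is a sequence $a=(a_k)_{k\ge0}$ with $a_0=0$ and finite norm $\|a\|=\sum_k|a_{k+1}-a_k|$. Note that $\sup|a_k|\le\|a\|$, and that $|a_k|\le B\rho^k$ for all $k$ implies $\|a\|\le3B$. For $l\ge1$, let $\mathbf 1_l$ be the signal equal to $1$ at time $l$ and to $0$ elsewhere. For $\|a\|<1$, define

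$$\Gamma(a)_k=\prod_{j<k}\left(\rho-\frac{a_{j+1}-a_j}{1+a_j}\right)-1 .$$

A *network* has nodes $2,\dots,p$, with $p\ge4$, and rational coefficients $a_{ij}$ for $2\le j<i\le p$, with $a_{32}=0$. For a real input $u$, its signals are

$$U_i=\sum_{j<i}a_{ij}Y_j,\qquad Y_2=u\,(0,1,\rho,\rho^2,\dots),\qquad Y_i=\Gamma(U_i)\quad(3\le i<p).$$

In particular, $U_2=U_3=0$ and $Y_3=(\rho^k-1)_k$.

**Lemma 3.3.** *In polynomial time one can construct a network and an integer $k_*\le p$ such that, for all $|u|\le2$,*

$$\|U_i\|\le\tfrac1{100}\quad(i<p),\qquad \|U_p+2P(u)\mathbf 1_{k_*}\|\le10^{-3}.$$

*Proof.* We first compute with linear combinations and the two operations

$$(Da)_k=\rho^ka_k,\qquad (Qa)_k=\rho^k\sum_{j<k}a_j(a_{j+1}-a_j).$$

For an integer $T\ge1$, let $E_l=\rho^{-Tl}D^T$. If $a$ vanishes before time $l$, then so does $E_la$, and

$$\|E_la-a_l\mathbf 1_l\|\le4\rho^T\sup_k|a_k|.\tag{8}$$

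Say that $a$ *represents $z$ at time $l$* if it vanishes before time $l$, and call $\|a-z\mathbf 1_l\|$ its error. By (8), $E_1(-\frac74Y_3)$ and $E_1(\frac12Y_2)$ represent $1$ and $u/2$ at time $1$, with error $O(\rho^T)$.

Suppose that $a$ represents $z$ at time $l$ with error $\varepsilon\le1$. The signal $a'=-\rho^{-l-1}Qa$ vanishes before time $l+1$ and satisfies

$$a'_{l+1}=a_l(a_l-a_{l+1}),\qquad \sup_k|a'_k|\le\|a\|^2 .$$

So $E_{l+1}a'$ represents $z^2$ at time $l+1$, with error $O((1+|z|)^2(\varepsilon+\rho^T))$.

Products are obtained from $4zz'=(z+z')^2-(z-z')^2$, and multiplication by $1$ carries a value to the next time. The polynomial $T_R$ is an iterate of $z\mapsto2z^2-1$. Thus $P(u)$ is computed in polynomially many layers of polynomial width, with all values of size $O(\ell)$. Each layer multiplies the bound on $\varepsilon+\rho^T$ by at most poly. A polynomial $T$ therefore gives a representation of $-2P(u)$, at some time $k_*$, with error at most $10^{-4}$.

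It remains to realize $D$ and $Q$ by nodes. Factor $\rho^k$ out of the product in $\Gamma$ and expand. For $|\tau|\|a\|\le1/100$ we obtain, in norm,

$$\Gamma(\tau a)=Y_3-\frac\tau\rho Da+\tau^2\frac{1+\rho}{\rho^2}Qa+O(|\tau|^3\|a\|^3).$$

Two nodes with inputs $\pm\tau a$ and outputs $Y^\pm$ thus give

$$\frac{\rho}{2\tau}(Y^--Y^+)\quad\text{and}\quad\frac{\rho^2}{2(1+\rho)\tau^2}(Y^++Y^--2Y_3),$$

which differ from $Da$ and $Qa$ by $O(|\tau|\|a\|^3)$.

The exact computation has polynomially many operations. Its coefficients and the norms of its signals are at most $2^{\rm poly}$, independently of $\tau$. Moreover,

$$\|Da\|\le3\|a\|,\qquad \|Qa-Qa'\|\le3(\|a\|+\|a'\|)\|a-a'\|.$$

Replacing the operations in order therefore causes a total error of at most $2^{\rm poly}|\tau|$. Choose $\tau=2^{-\rm poly}$ so that this is at most $10^{-4}$ and all node inputs have norm at most $1/100$. The final linear combination is $U_p$. Each layer uses at least one node, so $k_*\le p$. □

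### 3.4. From a network to a block

We use two networks with the same $p$. The first is that of Lemma 3.3. The second, the *range network*, has $a_{p2}=-1$ and no other nonzero coefficient, so that $\|U_p\|=2|u|$.

Let $\eta>0$ be a small rational number. The notation $O^*(\cdot)$ hides a factor $2^{\rm poly}$ that is independent of $\eta$, $q$, $\theta$ and the iteration index. We take $\eta=2^{-\rm poly}$ small enough for all the estimates below.

The block of a network has indices $0,\dots,p$, with $m_0=24(p-1)$, $m_1=p-1$ and $m_i=1$ otherwise. Put $\hat\omega_2=-\eta^{2p+1}$ and $\hat\omega_i=\eta^i$ for $i\ge3$, and let

$$\kappa_0=-\tfrac1{14}+\alpha\varpi,\qquad \omega_i=\alpha\hat\omega_i,\qquad\kappa_i=\tfrac37-\omega_i\quad(i\ge2).$$

The second condition in (5) holds when

$$\alpha=\frac{10\sum\hat\omega_i-3m_0\varpi}{7\left(\sum\hat\omega_i^2+m_0\varpi^2\right)}.$$

This expression exceeds $2$ at $\varpi=0$ and decreases to $0$ before $\varpi=\eta^3$. Bisection finds in polynomial time a rational $\varpi$ for which $1\le\alpha\le2$.

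For $i\ge2$, put $W_i=\alpha\eta^i$ and $z_i=x_i-1+(1-\omega_i)(1-x_1)$, and define

$$f_i=\frac{10}7\left(\sum_{2\le j<i}a_{ij}\frac{z_j}{W_j}-\sum_{j>i}a_{ji}\frac{z_j}{W_i}\right),\qquad f_1=-\sum_{i\ge2}(1-\omega_i)f_i,\qquad f_0=0.$$

Writing $z=B(x-e)$, we have $f=B^TC'B(x-e)$ with $C'$ skew-symmetric. Also $Bd=0$. So (5) holds.

The two network blocks have the same first iterate. When step 1 is defined, they therefore share the number

$$u=u(q,\theta)=-g(r_2^1)\,x_2^1/W_2.\tag{9}$$

It will play the role of the input.

## 4. Analysis of the algorithm

We begin with the guards. The first lemma deals with small values of $\theta$.

**Lemma 4.1.** *There are positive integers $j_1,I$, an integer $N_1\ge10$ and a rational $\beta_*>0$, all absolute constants, with the following property. Let $j\ge j_1$ and $2^{-j-1}<\theta\le2^{-j}$. Then one of the guards*

$$G\left(N_14^j,\ (\beta_*+i2^{-j}/I)^{-1}\right),\qquad 0\le i\le I^2,\tag{10}$$

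*breaks down at an iterate $k$ with $\mu_k\ge1/2$.*

*Proof.* Deleting the terms with $1/N$ from the first three equations of (7) gives a block with matrix $\bar M$ and multiplicities $(24,1,1)$. Let $(\bar x(t),\bar s(t))$ be its central point for $\mu=\exp(-t)$. It is analytic near $t=0$, and

$$\bar x=e+(1-\mu)d+(1-\mu)^2z+O(t^3),\qquad z+\bar Mz=\left(-\tfrac7{64},\tfrac{21}{16},\tfrac{21}{16}\right)^T.$$

Solving gives $z_1=\frac{441}{1024}$ and $z_2=\frac{1533}{1024}$. Since $d_1=d_2$,

$$\beta(t):=\frac{\bar x_2-\bar x_1}{\bar s_2}=\frac{273}{256}t^2+O(t^3).$$

Fix $t_*\in(0,1/2)$ such that $\beta''>0$ and $\bar x_i,\bar s_i\in[1/2,2]$ on $[0,t_*]$. Fix a rational $\beta_*\in(0,\beta(t_*/2))$.

*Choice of the guard.* Let $t_k=-\log\mu_k$ and $\beta_k=\beta(t_k)$, and let $K$ be the first index with $\beta_K\ge\beta_*$. For small $\theta$ we have $t_{K+1}\le t_*$, and $h=\beta_{K+1}-\beta_K$ lies between two positive constant multiples of $\theta$. By convexity, all earlier increments are at most $h$. For a large constant $I$, some guard in (10) therefore satisfies

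$$\beta_K+\tfrac34h\le1/\Lambda\le\beta_K+\tfrac78h.$$

Its ideal last slack $\bar s_3^k=\bar s_2(t_k)(1-\Lambda\beta_k)$ satisfies, for an absolute $c'>0$,

$$\bar s_3^k\ge c'\theta\ \ (k\le K),\qquad \bar s_3^{K+1}\le-c'\theta,\qquad \tfrac37-O(\theta)\le\frac{\bar s_3^{k+1}}{\bar s_3^k}\le1+O(\theta)\ \ (k<K).\tag{11}$$

*Tracking the ideal path.* Let $\varepsilon_k$ be the largest deviation of $x_i^k,s_i^k$ from $\bar x_i(t_k),\bar s_i(t_k)$ for $i\le2$. By (7), $s_3^k=\bar s_3^k+O(\varepsilon_k)$. For a small constant $\nu>0$, we prove by induction that

$$\varepsilon_k\le\nu\theta\quad(k\le K+1),\qquad 0.52\le r_3^k\le10C_F\quad(k\le K).$$

Both hold for $k=0$. Suppose that they hold for some $k\le K$. Then iterate $k$ is positive, step $k$ is defined, $s_3^k\ge c'\theta/2$ and $x_3^k=O(1/\theta)$. Also $\Delta s_3=O(\theta+\varepsilon_{k+1})$. So (3) gives $x_3^{k+1}=O((\theta+\varepsilon_{k+1})/\theta^2)$.

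Let $E_x,E_s\in\mathbb R^3$ be the deviations at iterate $k+1$. From (7),

$$E_s=\bar ME_x+O\left(\frac{\theta+\varepsilon_{k+1}}{N\theta^2}\right).$$

On these three coordinates, with bars denoting values at $t_{k+1}$, we have

$$\begin{aligned}s^kx^{k+1}+x^ks^{k+1}&=x^ks^k+\mu_{k+1}F(r^k),\\ s^k\bar x+x^k\bar s&=x^ks^k+\mu_{k+1}e-(\bar x-x^k)(\bar s-s^k).\end{aligned}$$

Here $r^k=e+O(\theta)$, so subtraction gives $s^kE_x+x^kE_s=O(\theta^2)$. The matrix $\operatorname{diag}(s^k)+\operatorname{diag}(x^k)\bar M$ has a bounded inverse by compactness. Since $N\theta^2\ge N_1/4$, we get

$$\varepsilon_{k+1}=O\left(\theta^2+(\theta+\varepsilon_{k+1})/N_1\right).$$

Thus $\varepsilon_{k+1}\le\nu\theta$ when $j_1$ and $N_1$ are large.

If $k<K$, then (11) shows that $\lambda=-\Delta s_3/s_3^k$ lies in $[-0.01,0.6]$, for small $\nu$ and $\theta$. By (3),

$$(1-\theta)r_3^{k+1}=\left(F(r_3^k)+\lambda r_3^k\right)(1-\lambda).$$

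By Lemma 2.1, the right side is at least $(1+0.52\lambda)(1-\lambda)>0.52$ if $\lambda\ge0$, and at least $0.97$ if $\lambda<0$. It is at most $1.01(0.6r_3^k+C_F)+r_3^k/4<9.6C_F$. This closes the induction for $\theta\le0.01$.

Finally, (11) gives $s_3^{K+1}\le-c'\theta+O(\nu\theta)<0$, while $\mu_{K+1}\ge\exp(-t_*)>1/2$. □

Larger values of $\theta$ can be excluded in two steps.

**Lemma 4.2.** *There are absolute integer constants $L_0$ and $N_2\ge10$ with the following property. If $\theta>2^{-j_1}$, $\xi>0$ and $L_0\le\Lambda\xi/\sigma\le2L_0$, then $G(N_2,\Lambda)$ breaks down at iterate $2$.*

*Proof.* We have $\gamma_1\le\gamma<4/7$ for an absolute $\gamma_1>0$. Take $L_0\ge11/\gamma_1^2$, and put $\zeta=\xi/\sigma\in(0,1)$ and $L=\Lambda\zeta$. We may assume that step 1 is defined. Its right side is $-h$, where $h_i=x_i^1s_i^1g(r_i^1)$ and $h_1=h_2=h_3$.

Since $F\ge1$, we have $1-\gamma\ge\mu_1$. Also

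$$x_0^1s_0^1=(1-\tfrac78\gamma)(1-\tfrac18\gamma)\ge1-\gamma\ge\xi\sigma .$$

It follows that $g(r_0^1)\ge\gamma$, that $\frac37\gamma\le h_0\le1$, and that $h_1\le h_0$.

The vector $s^1d+x^1Md$ has entry $-(1-\frac7{32}\gamma)$ at index $0$ and entries $-(1+\frac{21}8\gamma)$ elsewhere. Write $\Delta x=\lambda d+z$ with $\lambda=h_1/(1+\frac{21}8\gamma)\le1$, and put $w=Mz$. Then $s^1z+x^1w=(-H,0,0,0)^T$, where

$$H=h_0-\lambda\left(1-\tfrac7{32}\gamma\right)\ge h_0-\frac{h_0}{1+\frac{21}8\gamma}\ge\gamma h_0\ge\tfrac37\gamma^2 .$$

In particular, $z_i=-\zeta w_i$ for $i\ge1$. Up to coefficients of size $O(L_0/N_2)$, the remaining equations are

$$\begin{aligned}s_0^1z_0-\tfrac1{14}x_0^1\zeta w_1&=-H,& w_1&=-\tfrac{12}7z_0-\tfrac37\zeta w_2,\\ w_2&=\tfrac37\zeta w_1,& w_3&=\tfrac37\zeta w_1-L(w_1-w_2).\end{aligned}$$

This limiting system has a unique solution, and it satisfies

$$w_1=\frac{H}{\frac7{12}s_0^1(1+\frac9{49}\zeta^2)+\frac1{14}x_0^1\zeta}\ge H,\qquad w_3\le\left(\tfrac37-\tfrac47L\right)H .$$

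The solution is linear in $H$, and the system is nonsingular on the compact set $\gamma\in[0,4/7]$, $L\in[L_0,2L_0]$. For large $N_2$, the true solution therefore has $w_3\le-LH/2$. Hence the last slack at iterate 2 is

$$\sigma+\tfrac34\lambda+w_3\le\tfrac{10}7+\tfrac34-\tfrac{33}{14}<0.\qquad\square$$

The guards will leave only the parameters for which

$$0<\xi\le\eta^{2p},\quad\text{iterate 1 is positive, and step 1 is defined.}\tag{12}$$

For $k\ge1$, call step $k$ of a block *regular* if it is defined and, for all $i$,

$$\tfrac12\le s_i^{k+1}\le3,\qquad -0.02\le\Delta s_i/s_i^k\le0.37 .$$

**Lemma 4.3.** *Assume (12) for a guard or a network block. Then $1-\theta\le2\eta^p$ and $|1/q-4/7|\le\eta$. If steps $1,\dots,k-1$ are regular, then iterate $k$ is positive, step $k$ is defined, and for all $i$*

$$\sum_{j=2}^k\left(\frac1q-g(r_i^j)\right)=O(\eta),\qquad x_i^{j+1}\le\tfrac12x_i^j\quad(2\le j<k).$$

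*Proof.* From $\xi\sigma/\mu_2>2^{-4/3}$ and $\sigma<10/7$ we get $\mu_2<4\xi$. This is the first claim. The second follows from $0<1/q-\gamma\le\sqrt{1-\theta}$ and $4/7-\gamma=4\xi/7$.

By (3), a regular step multiplies each $x_i$ by at least $\frac37-\eta-0.37>\frac1{20}$. Since $r_i^1>1/3$, we obtain

$$r_i^j\ge\tfrac1{18}\left(20(1-\theta)\right)^{1-j}\qquad(j\le k).$$

So the steps are defined, and Lemma 2.1 bounds the sum. For $j\ge2$, the factor in (3) is at most $\frac37+0.02+O(\eta)<\frac12$. □

We can now show that the algorithm evaluates $P$.

**Lemma 4.4.** *Assume (12) for the network blocks, and let $u$ be given by (9). Then $u\ge-\eta$, and the following hold.*

1. *If $u\ge2$, or if $u<2$ and $P(u)\ge1$, then one of the two blocks breaks down by iterate $p+1$.*
2. *If $q=7/4$, $0\le u\le1/200$ and $P(u)\le10^{-3}$, then all steps $k\ge1$ of both blocks are regular, and $x^2\le e/2$.*

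*Proof.* Put $W_0=1$, $W_1=\eta^{p+1}$ and $X_i=x_i/W_i$. We have $W_1/W_i\le\eta$ and $W_j/W_i\le\eta$ for $j>i\ge2$. So the definition of the block gives, at every step,

$$\begin{aligned}
\Delta s_i&=\tfrac{10}7\sum_{2\le j<i}a_{ij}\Delta X_j+O^*(\eta)\|\Delta X\|_\infty\qquad(i\ne1),\\
\Delta s_1&=-\tfrac{12}7\Delta X_0-\frac1{p-1}\sum_{i\ge2}\Delta s_i+O^*(\eta)\|\Delta X\|_\infty .
\end{aligned}\tag{13}$$

*The first iterate.* By (6) and (12),

$$X_0^1=\tfrac12+O(\eta),\qquad X_1^1,X_2^1\le\eta^3,\qquad X_i^1=1+O(\eta)\quad(i\ge3).$$

In particular $u\ge-\eta$. Also $s_0^1=\frac{13}{14}+O(\eta)$ and $s_i^1=\frac{10}7+O(\eta)$ for $i\ge1$. For $i\ne1,2$ we have $r_i^1\ge\eta^{-p}/4$, so $g(r_i^1)=1/q+O(\eta)$.

Index 1 is kept away from the pole by index 2. Indeed, (6) gives $x_2^1s_2^1\le\xi\sigma-\eta^{2p+1}/2$. Hence $r_1^1\ge(1+\eta/4)r_2^1>(1+\eta/4)2^{-2/q}$. It follows that $g(r_1^1)=O(1/\eta)$ and $g(r_1^1)X_1^1=O(\eta^2)$.

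*A rough bound.* Suppose that steps $1,\dots,k-1$ are regular, and that $k=1$ or $u\le2$. The estimates above and Lemma 4.3 give $X^k=O(2^{-k})$ and $X_1^k\le\eta$. Step $k$ solves

$$\Delta X_i+(X_i^k/s_i^k)\Delta s_i=-g(r_i^k)X_i^k .$$

By (13), its matrix differs by $O^*(\eta)$ from a unit lower triangular matrix with entries $O^*(1)$. Its inverse is therefore $O^*(1)$, and

$$\|\Delta X\|_\infty=O^*\left((1+|u|)2^{-k}\right).\tag{14}$$

If $u\ge2$, apply this to step 1 of the range block. It gives $\Delta X_2=u+O^*(\eta)u$, and then $s_p^2=\frac{10}7(1-u)+O^*(\eta)u<0$. From now on let $u<2$.

*Comparison with the network.* Suppose again that steps $1,\dots,k-1$ are regular, and that $q=7/4$ or $k\le p$. For $0\le t\le k$ and $i\ge2$, put

$$\tilde U_{i,t}=s_i^{t+1}/s_i^1-1,\qquad\tilde Y_{i,t}=X_i^{t+1}-X_i^1 .$$

Let $\|\cdot\|_k$ be the norm restricted to times $0,\dots,k$. Summing (13) and using (14) gives

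$$\Big\|\tilde U_i-\sum_{j<i}a_{ij}\tilde Y_j\Big\|_k=O^*(\eta).\tag{15}$$

For $i\ge3$, equation (3) gives

$$X_i^{t+1}=X_i^1\prod_{j<t}\left(\rho+\varepsilon_j-\frac{\tilde U_{i,j+1}-\tilde U_{i,j}}{1+\tilde U_{i,j}}\right),\qquad \varepsilon_j=\tfrac47-g(r_i^{j+1}).$$

By Lemma 4.3, $\sum_{j<k}|\varepsilon_j|\le k|1/q-4/7|+O(\eta)=O^*(\eta)$. Factor out $\rho^t$ and use

$$\Big|\prod(1+v_j)-\prod(1+v'_j)\Big|\le\exp\Big(\sum(|v_j|+|v'_j|)\Big)\sum|v_j-v'_j| .$$

For $3\le i<p$, as long as $\|\tilde U_i-U_i\|_k\le1/100$, this yields

$$\|\tilde Y_i-Y_i\|_k=O(\|\tilde U_i-U_i\|_k)+O^*(\eta).\tag{16}$$

For $i=2$, we have $\|\tilde U_2\|_k=O^*(\eta)$ and $X_2^2=u+O^*(\eta)$. The same product, started one step later, gives $\|\tilde Y_2-Y_2\|_k=O^*(\eta)$.

Now apply (15) and (16) for $i=3,4,\dots$ in turn. Each of the polynomially many nodes multiplies the error by at most $2^{\rm poly}$. Hence

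$$\|\tilde U_i-U_i\|_k=O^*(\eta)\qquad(2\le i\le p),\tag{17}$$

with a constant independent of $k$.

*Regularity of step $k$.* Suppose in addition that $\|U_p\|_k\le1/100$. Then (17) gives the regularity inequalities for $i\ge2$. By (13) and (14), $s_0$ has varied in total by $O^*(\eta)$, so $\Delta x_0=-(\frac47+O^*(\eta))x_0$ at each step. Summing the second line of (13) gives

$$s_1^{t+1}=\frac{10}7\Big(1+\frac65(x_0^1-x_0^{t+1})-\frac1{p-1}\sum_{i\ge2}\tilde U_{i,t}\Big)+O^*(\eta)\qquad(t\le k).$$

Consequently $1\le s_1^{k+1}\le3$ and

$$-0.02\le\frac{\Delta s_1}{s_1^k}\le\frac{12/35+0.011}{0.989}<0.37 .$$

So step $k$ is regular.

In case 2, both networks have $\|U_p\|\le1/100$, and all steps are regular by induction. At iterate 2 we have $x_0<1/2$ and $x_i=O(W_i)$ for $i\ge1$.

If $P(u)\ge1$, the first network has $\|U_p\|_{k_*-1}\le10^{-3}$. Its steps $1,\dots,k_*-1$ are thus regular. Then (17) with $k=k_*$ gives $\tilde U_{p,k_*}<-1$, that is, $s_p^{k_*+1}<0$. □

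The last lemma shows that every positive input occurs for parameters that the guards accept.

**Lemma 4.5.** *Let $q=7/4$. There is an interval $\Theta\subset(0,1)$ with the following properties.*

1. *On $\Theta$, condition (12) holds for both network blocks and all guards.*
2. *The function $u$ is continuous on $\Theta$, starts at a negative value and tends to $+\infty$. Where $u\le1$, we have $|du/d\theta|\le2^{\rm poly}$.*
3. *If $\theta\in\Theta$ and $\Lambda\le3L_0\eta^{-2p}$, then all steps $k\ge1$ of $G(N,\Lambda)$ are regular, and $x^2\le e/2$.*

*Proof.* For $q=7/4$, the number $\xi$ decreases from $1$ to $0$ as $\theta$ increases, and $\mu_2=(2\xi/(1+\xi))^{16/7}$.

Start at the value of $\theta$ with $\xi=2|\omega_2|$. In the network blocks, $x_2^1\ge\xi/2$ there, so $r_2^1>1$ and $u<0$. At $\xi=|\omega_2|/2$ we have $x_2^1<0$. In between there is a first $\theta$ with $r_2^1=2^{-8/7}$, and $u\to+\infty$ as it is approached. Let $\Theta$ be the half-open interval ending there. On $\Theta$, every other product $x_i^1s_i^1$ is at least $\xi$, so its ratio $r_i^1$ is at least $1/\xi$. This proves part 1 and the first statement of part 2.

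On $\Theta$ we have $x_2^1\ge\mu_2/9\ge2^{-\rm poly}$. So $u\le1$ implies $2(r_2^1)^{7/8}-1\ge2^{-\rm poly}$. The derivatives of $x_2^1$ and $r_2^1$ with respect to $\theta$ are at most $2^{\rm poly}$ in absolute value. Differentiating (9) completes part 2.

For part 3, note that $(1+\Lambda)\xi=O(\eta)$. Suppose that the steps before step $k$ are regular. All ratios $r_i^1$ of the guard are large, so each of these steps, including step 1, at least halves $x$. Thus $x_i^k\le\xi$ for $i\ge1$, and $x_0^k\le\frac12+O(\eta)$.

Put $\Delta=\max_{i\ge1}|\Delta x_i|$. Equations (3) and (7) give

$$|\Delta x_0|\le1+\Delta,\qquad \Delta=O(\xi)\left(1+|\Delta x_0|+(1+\Lambda)\Delta\right).$$

Hence $\Delta=O(\xi)$. At iterates $k$ and $k+1$, the slacks $s_0,s_2,s_3$ are therefore within $O(\eta)$ of $\frac{13}{14},\frac{10}7,\frac{10}7$, and

$$s_1=\tfrac{10}7+\tfrac67\left(2+\tfrac1N\right)\left(\tfrac12-x_0\right)+O(\eta).$$

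Since $\Delta x_0=-(\frac47+O(\eta))x_0^k$ and $N\ge10$, we get $-O(\eta)\le\Delta s_1/s_1^k\le0.36+O(\eta)$ and $1\le s_1^{k+1}\le3$. So step $k$ is regular. □

**Theorem 4.6.** *There is an absolute constant $c_0>0$ such that the following holds for every fixed $\delta\in(0,1)$. From a 3-CNF formula $\Phi$ one can construct in polynomial time a centered problem with $n$ variables and a rational number $\bar\theta\le\min\{1/2,\,1/(2c_0\sqrt n)\}$ such that, for all $0<\epsilon\le2^{-n^\delta}$:*

1. *If $\Phi$ is satisfiable, there is a rational $\theta$ of polynomial bit length for which the run with $q=7/4$ is successful and takes at most $\log_2(n/\epsilon)+4$ iterations.*
2. *If $\Phi$ is unsatisfiable, every successful run with $q\in[3/2,2]$ and $\theta\in(0,1)$ has $\theta\le\bar\theta$ and takes at least $c_0\sqrt n\log(n/\epsilon)$ iterations.*

*Proof.* Apply Lemma 3.1 to the direct sum of

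- the two network blocks;
- the guards $G(N_2,2^j)$ with $1\le2^j\le3L_0\eta^{-2p}$;
- the guards (10) for $j_1\le j\le J$.

Choose $J\ge j_1$ so that $4^J$ is polynomially bounded and exceeds both $(2p)^{1/\delta}$ and the total multiplicity of the first two groups. Then $4^J\le n=O(4^J)$, and the construction takes polynomial time. Put $\bar\theta=2^{-J-1}$, which has the required size for an absolute $c_0$. Note that $\epsilon\le3^{-p}$.

Suppose that $\Phi$ is satisfiable. We have $|P'|\le2^{\rm poly}$ on $[-2,2]$. By Lemmas 3.2 and 4.5, the conditions $0\le u\le1/200$ and $P(u)\le10^{-3}$ hold on a subinterval of $\Theta$ of length $2^{-\rm poly}$. Choose in it a rational $\theta$ of polynomial bit length.

The guards (10) have $\Lambda\le1/\beta_*$, so Lemma 4.5 applies to all guards. Together with Lemma 4.4, it shows that all steps $k\ge1$ of all blocks are regular. By Lemma 4.3, $x_i^k\le2^{1-k}$ and $s_i^k\le3$ in every block for $k\ge2$. The duality gap is at most $6n2^{-k}$, which proves part 1.

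Suppose that $\Phi$ is unsatisfiable and $\theta>\bar\theta$. There are four cases.

- If $\theta\le2^{-j_1}$, Lemma 4.1 gives a breakdown with $\mu_k\ge1/2$.
- If iterate 1 is not positive or step 1 is undefined, there is a breakdown by iterate 2.
- If $\theta>2^{-j_1}$ and $\xi>\eta^{2p}$, one guard of the second group has $L_0\le\Lambda\xi/\sigma\le2L_0$. It breaks down by Lemma 4.2.
- Otherwise (12) holds. Lemmas 3.2 and 4.4 then give a breakdown by iterate $p+1$.

In every case, (2) shows that the run cannot stop before the breakdown. So a successful run has $\theta\le\bar\theta$. By (2), any successful run with $\theta\le\bar\theta$ takes at least

$$\frac{\log(n/\epsilon)}{-\log(1-\theta)}\ge\frac{\log(n/\epsilon)}{2\bar\theta}\ge c_0\sqrt n\log(n/\epsilon)\tag{18}$$

iterations. □

**Remark 4.7.** Theorem 4.7 of [13] implies that, from $x^0=s^0=e$, the run with $q=7/4$ and $\theta=1/(10\sqrt n)$ is successful within $\lceil10\sqrt n\log((n+3)/\epsilon)\rceil$ iterations. By (2), every successful run takes at least $\log_3(n/\epsilon)$ iterations. Up to constants, the two cases of Theorem 4.6 are thus the smallest and the largest possible values of the optimal iteration count.

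## 5. Consequences for the choice of the parameters

For a centered problem and a rational $\epsilon\in(0,1]$, let $K^*$ be the least number of iterations of a successful run with $q\in[3/2,2]$ and $\theta\in(0,1)$. A *tuning rule with ratio $\mathcal R(n)$* reads the problem and $\epsilon$, and returns rational $q,\theta$ in these ranges whose run is successful within $\mathcal R(n)K^*$ iterations.

**Corollary 5.1.** *The default parameters of [13] take $O(\sqrt n)K^*$ iterations. Unless P = NP, no polynomial-time tuning rule has ratio $\frac14c_0\sqrt n$ for all large $n$. Both statements remain true if $q$ is fixed to $7/4$ and only $\theta$ is optimized.*

*Proof.* The first statement follows from Remark 4.7. For the second, apply such a rule to the problem of Theorem 4.6 with $\epsilon=2^{-\lceil\sqrt n\rceil}$. If $\Phi$ is unsatisfiable, the rule returns $\theta\le\bar\theta$. If $\Phi$ is satisfiable, then $K^*\le3\log(n/\epsilon)$. The returned run takes at most $\frac34c_0\sqrt n\log(n/\epsilon)$ iterations, so $\theta>\bar\theta$ by (18). Comparing $\theta$ with $\bar\theta$ decides satisfiability. □

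One might try to locate the largest usable $\theta$ by bisection. The next result needs no complexity assumption and shows that the usable values need not form an interval.

**Corollary 5.2.** *For every $\ell\ge2$ there are a centered problem and an accuracy $\epsilon$, both of bit length polynomial in $\ell$, for which the set of $\theta$ giving a successful run with $q=7/4$ has at least $2^\ell$ connected components.*

*Proof.* Take the formula whose only clause repeats variable $\ell$ three times, so that $P=(1-\chi_\ell)^3$. Use the two network blocks alone, with $\epsilon=3^{-p}$. For $u\in[\frac1{1000},\frac1{400}]$, the polynomial $\chi_\ell=T_{R^\ell}(u/2)$ takes the values $1$ and $-1$ alternately at $2R^{\ell-1}\ge2^{\ell+1}$ or more points. By Lemma 4.5, the first values $\theta\in\Theta$ at which $u$ reaches these points occur in the same order. By Lemmas 4.3 and 4.4 and by (2), the corresponding runs alternately succeed and fail. □

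**Comment.** These are worst-case results in exact arithmetic. The fast runs have $1-\theta\le2\eta^p$ and pass very close to the boundary and to the pole of $g$. The proof does not cover tuning restricted to $\theta\le0.9$, to runs in a fixed neighborhood of the central path, or to a fixed accuracy such as the value $10^{-4}$ used in [13].

## 6. Conclusion

On individual problems, a good constant update can make the algorithm of [13] faster than its default setting by a factor of order $\sqrt n$. When the accuracy is part of the input, no polynomial-time rule that chooses $q\in[3/2,2]$ and a constant $\theta\in(0,1)$ can guarantee a ratio of smaller order than the default, unless P = NP. It remains open whether the same holds for updates bounded away from $1$, or for runs confined to a wide neighborhood of the central path.
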